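# Exact Shape Maps via Small Functional Maps: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional map summarizes a correspondence between two shapes of $m$ samples by a $k\times k$ matrix. With $O(\log m)$ bits per entry, two shapes in general need $k=\Omega(\sqrt m)$ before this matrix determines the point-to-point map. We show that a collection removes this barrier. We consider $n$ shapes related by cycle-consistent bijections, with a functional map for every pair. The bases are arbitrary up to independent Gaussian perturbations of inverse-polynomial size, and the shapes need not resemble each other. With high probability, functional maps with sufficiently small inverse-polynomial error then determine all point-to-point maps as soon as $nk^2\ge m$. This threshold is optimal up to a constant factor. It persists when an adversary replaces any fixed fraction below 25% of the maps at each shape.

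That result concerns uniqueness. In the same model, we give a polynomial-time algorithm that needs $O(m^{3+\beta}/k^3)$ shapes, for any fixed $\beta>0$, when there are no outliers. With a larger polynomial number of shapes, it recovers all maps exactly from a single number per pair, even if each number is independently replaced by an arbitrary value with a fixed probability below 50% and the others are exact.

## 1 Introduction

Joint shape matching rests on the belief that a collection contains information that no pair of its shapes does. Huang and Guibas [HG13] proved one form of this belief: a semidefinite program corrects a constant fraction of wrong correspondences. Their input already has full resolution, and the collection serves to outvote its errors. They closed by asking how the idea could be carried over to functional maps [OBCS\*12].

A functional map records how $k$ basis functions are transported, usually with $k\ll m$. Even a perfect one may therefore fail to determine the correspondence. So the question is whether a collection can supply resolution that is absent from each of its maps.

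In this paper, we show that it can. As in the basic setting of [HG13], the shapes have $m$ samples related by bijections. We use smoothed analysis [ST04]: each basis is arbitrary up to a small random perturbation, and the functional maps are expressed in the perturbed bases. Our results hold with high probability.

- **Shapes can replace basis functions.** At inverse-polynomial precision, the number of shapes needed to determine the maps is $\Theta(m/k^2)$ for $k\le\sqrt m$. Uniqueness survives any fixed fraction below $1/4$ of adversarial maps per shape (Theorem 5.1 and Proposition 3).
- **Polynomially many shapes make recovery efficient.** About $m^{3+\beta}/k^3$ shapes suffice for accurate input (Corollary 1). Larger collections allow random outliers at any fixed rate below $1/2$. They also allow noise of constant variance, at the cost of a small fraction of the shapes (Corollary 2). All of this includes $k=1$.
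- **The usual relaxation misses the effect.** For random bases, polynomial $n$ and $k\ll\sqrt{m/\log m}$, the relaxation of [HG13] has a nearly uniform solution that fits every functional map exactly (Proposition 4).

The algorithm is based on the following observation. Pairwise functional maps determine a common function space up to a rotation. The third moments of a basis can be computed on its own shape, with no map at all. They are restrictions of a single cubic form, whose principal axes are the common samples.

### 1.1 Related work

Earlier work falls into three categories. The first synchronizes point-to-point maps, using convex programs [HG13, CGH14], spectral and iterative methods [PKS13, HL26], or cycle statistics [LS22]. These guarantees assume that the input specifies individual correspondences.

The second works with functional maps. Their cycle-consistency is expressed by a low-rank factorization in [HWG14]. Point-to-point maps are extracted by iterative refinement for pairs [RMC15, MRR\*19] and for collections [HRWO20]. The principle that point-to-point maps preserve products of functions was used for matching in [NO17]. For one pair, sketches with $k$ of order $\sqrt m$, up to logarithms, can recover a sparse matrix [DSBN15]. We are not aware of an exact recovery guarantee for dissimilar shapes below that bandwidth.

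The third consists of moment methods, which supply the components of our rounding step. Power sums eliminate unknown permutations in [TPC\*20, YPT21]. Chaganty and Liang [CL13] learn mixtures of linear regressions by fitting a third-order tensor and decomposing it as in [AGH\*14]. Recent algorithms for such mixtures [DK25, CQW27] assume that standard Gaussian covariates are observed. Closest in outline is [CSTZ22], which recovers random sparse Boolean vectors from their Gram matrix through a third-order tensor. Smoothed singular value bounds for polynomial features appear in [BCPV19].

Our contributions are the threshold $nk^2\asymp m$ and the recovery guarantees for smoothed bases. For large $k$, the threshold lies far below the $m/k$ shapes needed even to span the function space.

## 2 Problem Statement and Overview

### 2.1 Terminology

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The letters $K$ and $c$ denote large and small positive constants, which may change between occurrences. *With high probability* means with probability $1-O(1/(mn))$.

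**Shape and map.** There are $n\ge2$ shapes with $m\ge2$ samples each. Cycle-consistent one-to-one maps have the form $X_{ij}=P_iP_j^T$, where the permutation matrix $P_i$ labels the samples of shape $i$ by $m$ latent points [HG13]. We reserve $P_i$ and $X^{gt}_{ij}$ for the ground truth.

**Functional map.** Shape $i$ carries a known basis $\Phi_i\in\mathbb R^{m\times k}$ with orthonormal columns. In the latent order this basis is $U_i=P_i^T\Phi_i$. The true functional maps are
$$C^{gt}_{ij}=\Phi_i^TX^{gt}_{ij}\Phi_j=U_i^TU_j. \tag{1}$$

**Definition 1.** *Let $0<\sigma\le1$. The collection is $\sigma$-smoothed if each $U_i$ has the same column space as $F_i=A_i+\sigma G_i$. Here the $A_i\in\mathbb R^{m\times k}$ are arbitrary fixed matrices with $\|A_i\|\le1$, and the $G_i$ are independent standard Gaussian matrices.*

The labelings, and the choice of basis within each column space, are unrestricted. Put $M=mn/\sigma$. We have $F_i=U_iR_i$ with $\|R_i\|=\|F_i\|$. Since $\mathbb E\|F_i\|\le2m$, Markov's inequality shows that with high probability
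$$\|F_i\|\le M^2,\qquad 1\le i\le n. \tag{2}$$

### 2.2 Input and output

The input consists of the bases $\Phi_i$ and matrices $C^{in}_{ij}=(C^{in}_{ji})^T$ for all $i\ne j$. The output is a collection of cycle-consistent one-to-one maps.

**Definition 2.** *Cycle-consistent one-to-one maps $X_{ij}$ are a $(\tau,\alpha)$-explanation of the input if, for every $i$, the inequality $\|\Phi_i^TX_{ij}\Phi_j-C^{in}_{ij}\|_\infty\le\tau$ fails for at most $\alpha n$ indices $j$.*

The precision $\tau$ matters, because one real number of unlimited precision can encode a whole permutation.

### 2.3 Paper organization

Section 3 relates cycle-consistency to cubic moments, and Section 4 turns this relation into an algorithm. Section 5 states the recovery guarantees, and Section 6 extends them to spectral bases. Section 7 gives lower bounds, and Section 8 lists open questions. The longer proofs are in the appendices.

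## 3 Cycle-Consistency and Cubic Moments

**Cubic moments.** For a symmetric third-order tensor $T$ on $\mathbb R^m$ and a matrix $W$ with columns $w_1,\dots,w_k$, let $T[W]$ be the tensor with entries $T(w_a,w_b,w_c)$. Note that $\|T[W]\|_F\le\|W\|^3\|T\|_F$. The cubic moment of shape $i$ is
$$N_i=\sum_{p=1}^m(\Phi_i^Te_p)^{\otimes3}.$$
It does not depend on the order of the samples.

Two quantities govern the algorithm:
$$\lambda=\min_{\|T\|_F=1}\ \frac1n\sum_{i=1}^n\|T[U_i]\|_F^2,\qquad \delta_i=\min_{p\ne p'}\|\Phi_i^T(e_p-e_{p'})\|, \tag{3}$$
where $T$ ranges over symmetric tensors. The first measures the diversity of the collection. The second measures how well a basis separates its own samples.

**Proposition 1.** *The block matrix $C^{gt}$ is positive semidefinite of rank at most $m$. For every factorization $C^{gt}_{ij}=W_i^TW_j$ with $W_i\in\mathbb R^{m\times k}$, there is an orthogonal matrix $Q=(q_1,\dots,q_m)$ such that $W_i=QU_i$ and*
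$$T^*[W_i]=N_i\quad\text{for all }i,\qquad\text{where } T^*=\sum_{s=1}^m q_s^{\otimes3}. \tag{4}$$
*If $\lambda>0$ and all $\delta_i>0$, these equations determine the ground truth maps.*

**Proof:** By (1), $C^{gt}$ is a Gram matrix of vectors in $\mathbb R^m$, and two such factorizations differ by an orthogonal matrix. The rows of $U_i$ are those of $\Phi_i$ in another order, so $T^*[QU_i]=\sum_s(U_i^Te_s)^{\otimes3}=N_i$.

If $\lambda>0$, the linear system (4) has only one symmetric solution. For generic $z$, the matrix $T^*(z,\cdot,\cdot)=\sum_s\langle z,q_s\rangle q_sq_s^T$ has simple eigenvalues with eigenvectors $\pm q_s$. The signs are fixed by $T^*(q_s,q_s,q_s)=1$. This determines every $U_i=Q^TW_i$, up to one common permutation of the rows. Matching the distinct rows of $U_i$ and $\Phi_i$ gives the maps. $\square$

## 4 Convex Relaxation and Rounding

### 4.1 Formulation

We first estimate $C^{gt}$ by the functional analogue of the program in [HG13]:
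$$\min_{C}\ \sum_{i<j}\|C_{ij}-C^{in}_{ij}\|_1\qquad\text{s.t.}\quad C\succeq0,\quad C_{ii}=I_k. \tag{5}$$
Let $\hat C$ be a solution.

### 4.2 Rounding strategy

**Factorization.** Write a best rank-$m$ approximation of $\hat C$ as $W^TW$, where $W=(W_1,\dots,W_n)\in\mathbb R^{m\times nk}$.

**Cubic fit.** Let $\hat T$ minimize $\sum_i\|T[W_i]-N_i\|_F^2$ over symmetric tensors with $\|T\|_F\le\sqrt m$.

**Latent points.** Draw $mn$ independent uniform unit vectors $z$. Keep the one for which $\hat T(z,\cdot,\cdot)$ has the largest minimum eigenvalue gap. Let the columns $\hat q_s$ of $\hat Q$ be its orthonormal eigenvectors, signed so that $\hat T(\hat q_s,\hat q_s,\hat q_s)\ge0$.

**Assignment.** Let $\hat P_i$ minimize $\|P^T\Phi_i-\hat Q^TW_i\|_F$ over permutation matrices $P$. This is a linear assignment problem. Output $\hat P_i\hat P_j^T$.

**Refitting (for input with outliers).** For each $i$, solve the linear program
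$$\min_{Z\in\mathbb R^{m\times k}}\ \sum_{j\ne i}\|C^{in}_{ij}-Z^T\hat P_j^T\Phi_j\|_1. \tag{6}$$
Then repeat the assignment step with these solutions in place of $\hat Q^TW_i$.

Each step takes polynomial time to any inverse-polynomial accuracy. We analyze exact solutions, since all margins in the corollaries below are inverse-polynomial with high probability.

## 5 Recovery Analysis

### 5.1 Exact recovery theorems

Our main theorem says when the input determines the maps. It is proved in Appendix A.

**Theorem 5.1.** *Fix $0\le\alpha<1/4$. There is $K=K(\alpha)$ such that the following holds with high probability for a $\sigma$-smoothed collection, provided*
$$\min\Big(1,\frac{nk^2}{m}\Big)\log\frac1\tau\ \ge\ K\log M. \tag{7}$$
*For every input of which the ground truth is a $(\tau,\alpha)$-explanation, it is the only $(\tau,\alpha)$-explanation.*

In particular, $nk^2\ge m$ and $\tau=M^{-K}$ suffice. The adversary may choose the errors and the outliers after seeing all the shapes. The theorem does not provide an efficient way to find the explanation.

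The next theorem concerns the algorithm and makes no assumption on the bases. It is proved in Appendix B.

**Theorem 5.2.** *Suppose $\lambda>0$, and let $\eta=\|\hat C-C^{gt}\|_F/n$ and $\delta>0$. With probability at least $1-2^{-mn}$ over the directions $z$, there is a permutation matrix $Y$ such that the assignment step returns $\hat P_i=P_iY$ for all but at most*
$$\frac{Km^8\eta}{\lambda\delta^2}\,n \tag{8}$$
*of the shapes with $\delta_i\ge\delta$. Here $K$ is an absolute constant.*

We call shape $i$ *correctly labeled* if $\hat P_i=P_iY$. The output map between two such shapes is exact.

### 5.2 Derived exact recovery conditions

To apply Theorem 5.2 we need the following estimates, proved in Appendix C.

**Lemma 1.** *Consider a $\sigma$-smoothed collection.*

1. *For all $i$ and $x>0$, $\Pr(\delta_i\le x)\le3(m^3x/\sigma)^{1/2}$.*
2. *For each $\beta>0$ there is $K=K(\beta)$ such that $n\ge Km^{3+\beta}/k^3$ implies $\lambda\ge M^{-K}$ with high probability.*

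The second bound is nearly optimal, since $\lambda>0$ requires $n\binom{k+2}3\ge\binom{m+2}3$.

**Deterministic errors.** We first allow a small arbitrary error in every entry.

**Corollary 1.** *For each $\beta>0$ there is $K=K(\beta)$ with the following property. Suppose the collection is $\sigma$-smoothed, $n\ge Km^{3+\beta}/k^3$, and $\|C^{in}_{ij}-C^{gt}_{ij}\|_\infty\le\tau\le M^{-K}$ for all pairs. Then with high probability the algorithm, without refitting, recovers all maps exactly.*

**Proof:** Since $C^{gt}$ is feasible for (5), we have $\|\hat C-C^{gt}\|_1\le2n^2k^2\tau$, and so $\eta\le2nk^2\tau$. By Lemma 1, with high probability $\lambda\ge M^{-O(1)}$ and all $\delta_i\ge M^{-9}$. For large $K$, the bound (8) is less than one. $\square$

**Randomized errors.** Larger errors are admissible when they are random. We consider two models, both conditional on the shapes.

- *Noise.* The blocks $C^{in}_{ij}$, $i<j$, are independent. The error $e$ of each entry satisfies $\Pr(e\ge t)\le\frac12-\gamma t$ and $\Pr(e\le-t)\le\frac12-\gamma t$ for $0<t\le1$, where $\gamma>0$. Standard Gaussian noise qualifies with $\gamma=1/3$.
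- *Outliers.* Each pair is independently an outlier with probability $q<1/2$. An adversary then chooses the outlier blocks, and the other blocks are exact. We put $\gamma=1-2q$.

**Corollary 2.** *There is an absolute constant $K$ such that the following hold with high probability for a $\sigma$-smoothed collection and any $1\le k\le m$.*

1. *In either model, if $0<\varepsilon<1$ and $n\ge(m/(\sigma\gamma\varepsilon))^K$, the assignment step labels at least $(1-\varepsilon)n$ shapes correctly.*
2. *In the outlier model, if $n\ge(m/(\sigma\gamma))^K$, the algorithm with refitting recovers all maps exactly.*

The proof is in Appendix D.

## 6 Incorporating Spectral Bases

In practice, a basis consists of eigenvectors of a symmetric matrix attached to the shape, such as a Laplacian. We show that it is enough to perturb this matrix.

Let $L$ be symmetric with $\|L\|\le1$, and let $0<s\le1$. Let $H$ be a random symmetric matrix with density $\varrho(H)\propto\exp(-\|H-L\|_F^2/(2s^2))$, so that every entry of $L$ is perturbed. Write $V(H)$ for the span of the $k$ lowest eigenvectors of $H$.

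**Proposition 2.** *Let $A$ be an orthonormal basis of $V(H)$, and let $G$ be an independent standard Gaussian matrix. The laws of $V(H)$ and $\operatorname{span}(A+\sigma G)$ are within total variation distance $Km^2\sigma/s^2$. Consequently, Theorem 5.1 and both corollaries hold, with $s$ in place of $\sigma$, for spectral bases obtained by independently perturbing arbitrary such matrices $L_1,\dots,L_n$.*

**Proof:** Let $\Pi$ and $\Pi'$ be the projectors onto $V(H)$ and $V'=\operatorname{span}(A+\sigma G)$. Then $\|\Pi-\Pi'\|=\|(I-\Pi')A\|\le\sigma\|G\|$. The matrix
$$\Pi'\Pi+(I-\Pi')(I-\Pi)=I+(\Pi'-\Pi)(2\Pi-I)$$
is almost surely invertible. Its orthogonal polar factor $R$ maps $V(H)$ onto $V'$ and satisfies $\|R-I\|\le2\sigma\|G\|$. Put $H'=RHR^T$, so that $V(H')=V'$.

The transition from $H$ to $H'$ preserves eigenvalues and commutes with orthogonal conjugation. It therefore preserves the invariant probability measure on each conjugacy class, and hence Lebesgue measure. So for every measurable set $\mathcal B$,
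$$\Pr(H'\in\mathcal B)-\Pr(H\in\mathcal B)\le\mathbb E\Big(1-\frac{\varrho(H')}{\varrho(H)}\Big)_+\le\frac{\mathbb E|\langle H-H',L\rangle|}{s^2}\le\frac{Km^2\sigma}{s^2}.$$
The second step uses $\|H'\|_F=\|H\|_F$. The third uses $\|L\|_F\le\sqrt m$, $\mathbb E\|H\|_F\le2m$ and $\mathbb E\|G\|\le2\sqrt m$.

Conditional on the matrices $H_i$, the spaces $V_i'$ form a $\sigma$-smoothed collection. Taking $\sigma=s^2/(m^3n^2)$ transfers Theorem 5.1 and Corollary 1. For Corollary 2, take $\sigma=cs^2\varepsilon/m^6$. The two probability estimates in Step 2 of Appendix D then change by at most $1/4$ and $\varepsilon/8$, which that step allows. $\square$

## 7 Lower Bounds and Comparison

**Number of shapes.** Condition (7) cannot be substantially weakened.

**Proposition 3.** *Let the $U_i$ be independent uniformly random orthonormal frames, which is the case $A_i=0$. Let the labelings be independent and uniform. Suppose the input entries are rounded toward zero to multiples of $\tau\le1$. If $nk^2\log(3/\tau)\le\log m!$, every method recovers all maps with probability at most $(m!)^{-(n-1)/2}$.*

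**Proof:** The bases $\Phi_i=P_iU_i$ are independent of the labelings. Given the bases, there are $(m!)^{n-1}$ equally likely map collections and at most $(3/\tau)^{k^2n(n-1)/2}$ inputs. The success probability is at most the second number divided by the first. $\square$

For $\tau\ge m^{-O(1)}$, this forces $nk^2=\Omega(m)$. In particular, a pair needs $k=\Omega(\sqrt m)$.

**Fraction of outliers.** The example of [HG13] shows that Theorem 5.1 fails at $\alpha=1/4$. Let $4$ divide $n$, split the shapes into halves, and relabel the second half by one nontrivial permutation. Divide the pairs between the halves into two $(n/4)$-regular graphs. Let the input follow the original maps on one graph and the relabeled maps on the other. Both collections are then $(0,1/4)$-explanations.

**Point-based relaxation.** One might instead add the constraints (1) to the relaxation of [HG13]. The resulting program is far from exact.

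**Proposition 4.** *Let all $A_i=0$ and $\ell=\log(mn)$, and suppose $(k+\ell)^2\ell\le cm$. With high probability there is $X\succeq0$ with $X_{ii}=I_m$ and $\Phi_i^TX_{ij}\Phi_j=C^{gt}_{ij}$, whose off-diagonal blocks are doubly stochastic with all entries in $[\frac1{2m},\frac3{2m}]$.*

**Proof:** We work in the latent order. Let $J=\mathbf 1\mathbf 1^T/m$, and let $\Pi_i$ project onto the column space of $(I-J)U_i$. Set $X_{ij}=J+\Pi_i\Pi_j$ for $i\ne j$. Then $X$ is the sum of three positive semidefinite matrices: the one with all blocks $J$, the one with blocks $\Pi_i\Pi_j$, and the block diagonal one with blocks $I-J-\Pi_i$. All row and column sums of the blocks are one. Since $\Pi_iU_i=(I-J)U_i$, we have $U_i^TX_{ij}U_j=U_i^TU_j$.

It remains to bound $\langle x,y\rangle$ for $x=\Pi_ie_p$ and $y=\Pi_je_{p'}$. The ranges of the $\Pi_i$ are independent uniform $k$-dimensional subspaces of $\mathbf 1^\perp$. So with high probability, $\|\Pi_ie_p\|^2\le b=K(k+\ell)/m$ for all $i,p$.

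Put $\bar e=(I-J)e_p$. Then $x=(\|x\|^2/\|\bar e\|^2)\bar e+x^\perp$, where the direction of $x^\perp$ is uniform in $\{\mathbf 1,\bar e\}^\perp$ and independent of $y$. Also $|\langle\bar e,y\rangle|=|\langle\Pi_je_p,\Pi_je_{p'}\rangle|\le b$. Concentration on the sphere and a union bound give, with high probability for all entries,
$$|\langle x,y\rangle|\le2b^2+b\sqrt{K\ell/m}\le\frac1{2m}.\qquad\square$$

## 8 Conclusions and Future Work

For smoothed collections at inverse-polynomial precision, the product $nk^2$ decides whether functional maps determine the point-to-point maps. A polynomial number of shapes makes recovery efficient at every bandwidth.

Several questions remain. We have not closed the gap between $m/k^2$ shapes for uniqueness and about $(m/k)^3$ for efficient recovery. Nor do we have an efficient algorithm for a constant fraction of adversarially placed outliers. The model requires exactly corresponding samples, and it excludes large systematic errors in the functional maps. Our polynomial exponents are large, and we report no experiments. It would be valuable to extend the results to independently sampled surfaces.

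## A Proof of Theorem 5.1

We assign a size $D$ to each alternative collection of maps. We show that there are at most $M^{4D}$ alternatives of size $D$, and that each survives with probability at most $2M^{-6D}$. Put $\zeta=\frac12-2\alpha>0$.

### A.1 Counting alternatives

For alternative labelings $P_i'$, set $Y_i=P_i'^TP_i$ and $B_{ij}=Y_i^TY_j-I$. The alternative functional maps differ from the true ones by $U_i^TB_{ij}U_j$. The point-to-point maps differ from the truth exactly when the $Y_i$ are not all equal.

Call a pair $(i,j)$ *silent* if
$$\|F_i^TB_{ij}F_j\|_\infty\le\tau':=2kM^4\tau.$$
Say that $(Y_i)$ *survives* if each $i$ belongs to at most $2\alpha n$ pairs that are not silent. Under (2), any alternative that explains the same input as the ground truth survives. Survival depends only on the $F_i$, so it suffices to show that no nontrivial alternative survives.

Let $d_{ij}$ be the number of points moved by $Y_i^TY_j$. These numbers satisfy the triangle inequality. For $l\ge2$, at least half of the $l$-th roots of unity $\omega$ satisfy $|\omega-1|\ge1$. Decomposing into cycles shows that $B_{ij}$ has at least $d_{ij}/2$ singular values that are at least $1$.

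Let $d_i$ be the largest integer for which $\mathcal J_i=\{j:d_{ij}\ge d_i\}$ has at least $n/2$ elements, and put $D=\sum_id_i$. For each $i$, more than $n/2$ indices $j$ satisfy $d_{ij}\le d_i$. Any two such sets intersect, so $d_{ii'}\le d_i+d_{i'}$. In particular, $D\ge1$ for a nontrivial alternative.

Choose $i_0$ minimizing $d_i$. Multiplying all $Y_i$ on the left by one permutation changes no $B_{ij}$, so we may assume $Y_{i_0}=I$. The $Y_i$ then move at most $2D$ points in total. They are specified by at most $2D$ triples (shape, point, image). Hence there are at most $(nm^2+1)^{2D}\le M^{4D}$ alternatives of size $D$.

### A.2 Finding independent constraints

Fix an alternative of size $D\ge1$. Call $i$ *heavy* if $d_i\ge D/(2n)$. The heavy indices contribute at least $D/2$ to $D$, and each has $d_i\ge1$, so $i\notin\mathcal J_i$. Put
$$w=\lceil\zeta n/2\rceil,\qquad N=wk,\qquad \ell_i=\min(\lceil d_i/4\rceil,\lceil N/2\rceil).$$
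A sequence of vectors is *$\mu$-independent* if each has distance at least $\mu$ from the span of its predecessors.

Let $\mathcal E$ be the following event. For every heavy $i$ and every $w$-element subset of $\mathcal J_i$, the $N$ vectors $B_{ij}f$, with $j$ in the subset and $f$ a column of $F_j$, contain a $\mu$-independent sequence of length $\ell_i$.

Fix $i$ and the subset, and let $\mu\le\sigma$. Scan these $N$ independent random vectors. Keep a vector if it has distance at least $\mu$ from the span of those already kept, and stop after keeping $\ell_i$.

Before we stop, this span has dimension less than $d_i/4$. After projecting it out, $B_{ij}$ still has more than $d_i/4$ singular values that are at least $1$. The next vector is therefore rejected with conditional probability at most $(\mu/\sigma)^{d_i/4}$. Failure requires at least $N/2$ rejections, so its probability is at most $2^N(\mu/\sigma)^{d_iN/8}$.

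There are at most $4^n\le2^{4N/\zeta}$ choices of $i$ and the subset. For heavy $i$, we have $d_iN\ge\max(N,\zeta D/4)$. Taking $\mu=M^{-K_1}$ with $K_1=K_1(\alpha)$ large gives
$$\Pr(\mathcal E^c)\le\big(2^{8+32/\zeta}\mu/\sigma\big)^{\zeta D/32}\le M^{-6D}. \tag{9}$$

### A.3 Bounding survival

Suppose that $\mathcal E$ holds and the alternative survives. Each heavy $i$ has at least $\zeta n$ silent partners in $\mathcal J_i$.

Choose a uniformly random subset $\mathcal I$ of the shapes. Let $\mathcal I'$ consist of the heavy $i\in\mathcal I$ with at least $w$ silent partners in $\mathcal J_i\setminus\mathcal I$. Each heavy index lies in $\mathcal I'$ with probability at least $1/4$. So some choice of $\mathcal I$ has $\sum_{i\in\mathcal I'}d_i\ge D/8$.

By $\mathcal E$, there is then a *witness*. It consists of a set $\mathcal I'$ of heavy indices with $\sum_{i\in\mathcal I'}d_i\ge D/8$ and, for each $i\in\mathcal I'$, a list of $\ell_i$ columns from shapes outside $\mathcal I'$, with two properties:

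1. The corresponding vectors $B_{ij}f$ are $\mu$-independent.
2. Their inner products with all columns of $F_i$ are at most $\tau'$ in absolute value.

Fix the indices of a possible witness, let $\ell=\sum_{i\in\mathcal I'}\ell_i$, and condition on the shapes outside $\mathcal I'$. This decides the first property. If it holds, reveal each column of $F_i$ along the Gram–Schmidt directions of the list for $i$. Each inner product contains a fresh Gaussian of standard deviation at least $\sigma\mu$. The second property thus has probability at most $(\tau'/(\sigma\mu))^{k\ell}$.

There are at most $(n^2k)^\ell\le M^{2\ell}$ choices of indices with a given $\ell$. Moreover, since $d_i\le m$,
$$k\ell\ \ge\sum_{i\in\mathcal I'}\min\Big(\frac{d_i}4,\frac{\zeta nk^2}4\Big)\ \ge\ t:=\frac{\zeta D}{32}\min\Big(1,\frac{nk^2}m\Big).$$
For large $K$, condition (7) gives $M^2\tau'/(\sigma\mu)\le\sqrt\tau\le1/2$. The probability that a witness exists is therefore at most
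$$\sum_{\ell:\,k\ell\ge t}\tau^{k\ell/2}\le2\tau^{t/2}\le M^{-6D},$$
again by (7).

Together with (9), the probability that some nontrivial alternative survives is at most $\sum_{D\ge1}2M^{4D-6D}\le4M^{-2}$. $\square$

## B Proof of Theorem 5.2

We may assume that (8) is less than $n$, and that $\delta\le\sqrt2$, since every $\delta_i\le\sqrt2$. Note that $\lambda\le1$. Write $U=(U_1,\dots,U_n)$.

**Factorization.** Since $W^TW\preceq\hat C$, we have $\|W_i\|\le1$. Since $C^{gt}$ has rank at most $m$, we have $\|W^TW-U^TU\|_F\le2n\eta$.

The Powers–Størmer inequality [PS70] states that $\|S_1^{1/2}-S_2^{1/2}\|_F^2\le\|S_1-S_2\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm. Take $S_1=W^TW$ and $S_2=U^TU$. Then $\|WU^T\|_*=\|S_1^{1/2}S_2^{1/2}\|_*\ge\operatorname{tr}(S_1^{1/2}S_2^{1/2})$. Minimizing over orthogonal $Q$ gives
$$\min_Q\|W-QU\|_F^2=\operatorname{tr}S_1+\operatorname{tr}S_2-2\|WU^T\|_*\le\|S_1-S_2\|_*\le2\sqrt{2m}\,n\eta.$$
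Fix a minimizer $Q$, and put $\epsilon_1^2=\|W-QU\|_F^2/n\le3\sqrt m\,\eta$.

**Cubic fit.** Let $T^*=\sum_sq_s^{\otimes3}$, so that $\|T^*\|_F=\sqrt m$ and $T^*[QU_i]=N_i$. Every feasible $T$ satisfies
$$\|T[W_i]-T[QU_i]\|_F\le3\sqrt m\,\|W_i-QU_i\|_F.$$
The root mean square residual of $T^*$ is thus at most $3\sqrt m\,\epsilon_1$, and so is that of $\hat T$. Applying the inequality to $\hat T$, the root mean square of $\|(\hat T-T^*)[QU_i]\|_F$ is at most $6\sqrt m\,\epsilon_1$. By (3),
$$\|\hat T-T^*\|_F\le\epsilon_2:=6\sqrt{m/\lambda}\,\epsilon_1.$$
For large $K$, our assumption on (8) gives $\epsilon_2\le m^{-3}/200$.

**Latent points.** A standard Gaussian vector $g$ has $\|g\|>2\sqrt m$ with probability at most $1/4$. The probability that $|\langle g,q_s-q_t\rangle|\le1/(2m^2)$ for some $s\ne t$ is also at most $1/4$. So for each draw $z$, with probability at least $1/2$ all eigenvalue gaps of $T^*(z,\cdot,\cdot)$ are at least $m^{-5/2}/4$. Except with probability $2^{-mn}$, the selected matrix $\hat T(z,\cdot,\cdot)$ therefore has gaps at least $m^{-5/2}/4-2\epsilon_2\ge m^{-5/2}/8$.

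By [YWS15], a symmetric perturbation of norm $\epsilon$ moves a unit eigenvector with eigenvalue gap $\Delta$ by at most $2^{3/2}\epsilon/\Delta$, up to sign. After reordering the latent points, each $\hat q_s$ is within $23m^{5/2}\epsilon_2\le1/8$ of $\pm q_s$. This reordering defines $Y$.

The function $x\mapsto T^*(x,x,x)$ is $3$-Lipschitz on the unit sphere and equals $\pm1$ at $\pm q_s$. So the algorithm chooses the correct signs, and $\|\hat Q-Q\|_F\le23m^3\epsilon_2$.

**Assignment.** Let $\rho_i=\|\hat Q^TW_i-U_i\|_F$. Then $\rho_i\le\|W_i-QU_i\|_F+\|\hat Q-Q\|_F$, which gives
$$\sum_i\rho_i^2=O(nm^8\eta/\lambda).$$
By optimality, $\|\hat P_i^T\Phi_i-U_i\|_F\le2\rho_i$. A wrong labeling makes the left side at least $\delta_i$. Every wrongly labeled shape with $\delta_i\ge\delta$ thus has $\rho_i\ge\delta/2$, and (8) follows. $\square$

## C Proof of Lemma 1

**Separation.** If $\delta_i\le x$ and $\|F_i\|\le y$, then two entries in the first column of $F_i$ differ by at most $xy$. Hence $\Pr(\delta_i\le x)\le2m/y+m^2xy/\sigma$. Taking $y=(\sigma/(mx))^{1/2}$ proves the first claim.

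**A random frame.** Let $G$ be a standard Gaussian $m\times k$ matrix. Write $G=UR$, where $U$ is a uniform orthonormal frame independent of $R$. Each entry of $T[G]$ has second moment at least $\|T\|_F^2$, as its Hermite component of degree three shows. Also $\|T[G]\|_F\le\|R\|^3\|T[U]\|_F$ and $\mathbb E\|R\|^6\le Km^3$. Therefore
$$\mathbb E\|T[U]\|_F^2\ge\kappa\|T\|_F^2,\qquad\kappa=c(k/m)^3. \tag{10}$$

**One smoothed shape.** Fix a space $\mathcal N$ of symmetric tensors, of dimension $\nu\ge1$. Let $\Gamma(F)$ be the operator on $\mathcal N$ with quadratic form $\|T[F]\|_F^2$. Put $r=\lceil\kappa\nu/2\rceil$, and let $p(F)$ be the $r$-th elementary symmetric function of the eigenvalues of $\Gamma(F)$.

By (10), some orthonormal frame $U_0$ has $\operatorname{tr}\Gamma(U_0)\ge\kappa\nu$. These eigenvalues lie in $[0,1]$, so at least $r$ of them are at least $\kappa/2$. Thus $p(U_0)\ge(\kappa/2)^r$.

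By the Cauchy–Binet formula, $p$ is a sum of squares of homogeneous polynomials $h$ of degree $3r$, namely the $r\times r$ minors of $T\mapsto T[F]$. Let $h_a$ be the monomial coefficients of $h$. Keeping only the top Hermite component, and then using Cauchy–Schwarz with $\|U_0\|_F^2=k$, gives
$$\mathbb E\,h(F_i)^2\ge\sigma^{6r}\sum_ah_a^2\ge\sigma^{6r}k^{-3r}h(U_0)^2.$$
So $\mathbb E\,p(F_i)\ge(\sigma^6k^{-3}\kappa/2)^r$.

The Carbery–Wright inequality [CW01, Theorem 8] states that a nonzero polynomial $p$ of degree at most $d$ in a Gaussian vector satisfies $\Pr(|p|\le x^d\,\mathbb E|p|)\le Kdx$. Take $d=6r\le6m^3$ and $x=M^{-6}$. For an absolute constant $K_2$,
$$p(F_i)\ge M^{-K_2r}\quad\text{except with probability }O(M^{-3}). \tag{11}$$

Below we use (11) at most once per shape, with $\mathcal N$ determined by earlier shapes. With high probability all these uses succeed and (2) holds, and we assume so. The form $\sum_i\|T[F_i]\|_F^2$ then has norm at most $M^{13}$. Put $\theta=M^{-2K_2-14}$.

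**One batch.** Start with a space $\mathcal N_0$ of dimension $\nu_0\ge1$ and take $b=\lceil9m^\beta/\kappa\rceil$ new shapes. Let $S_t$ be the sum of the forms $\|T[F_i]\|_F^2$ of the first $t$ of them, restricted to $\mathcal N_0$. Let $\mathcal N_t$ be the span of the eigenvectors of $S_t$ with eigenvalues at most $\theta$. We claim that $\dim\mathcal N_b\le m^{-\beta}\nu_0$.

Otherwise, every $\mathcal N_t$ has dimension greater than $m^{-\beta}\nu_0$. The operator $(S_t+\theta I)^{-1}$ dominates $1/(2\theta)$ times the projector onto $\mathcal N_t$. Apply (11) to $\mathcal N_t$ and the next shape $F$. The matrix determinant lemma gives
$$\frac{\det(S_{t+1}+\theta I)}{\det(S_t+\theta I)}\ge\det\Big(I+\frac{\Gamma(F)}{2\theta}\Big)\ge\frac{p(F)}{(2\theta)^r}\ge\theta^{-r/2},$$
where $r\ge\kappa m^{-\beta}\nu_0/2$. The product of the $b$ ratios is at least $\theta^{-9\nu_0/4}$. It is also at most $(1+M^{13}/\theta)^{\nu_0}\le\theta^{-2\nu_0}$. This contradiction proves the claim.

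**All batches.** Start from the space of all symmetric tensors, whose dimension is at most $m^3$. Pass the final space of each batch to the next batch. After $J\le\lfloor3/\beta\rfloor+1$ batches we obtain nested spaces
$$\mathcal N^{(0)}\supseteq\dots\supseteq\mathcal N^{(J)}=\{0\}.$$
This uses $Jb\le n$ shapes if $K(\beta)$ is large.

Let $\|T\|_F=1$ and $x^2=\sum_i\|T[F_i]\|_F^2$. Let $a_j$ be the distance from $T$ to $\mathcal N^{(j)}$. On the projection of $T$ onto $\mathcal N^{(j-1)}$, the form of batch $j$ is at most $(x+M^{13/2}a_{j-1})^2$. Consequently
$$a_j\le a_{j-1}+\theta^{-1/2}(x+M^{13/2}a_{j-1})\le(x+a_{j-1})/\theta.$$
Since $a_0=0$ and $a_J=1$, we get $x\ge\theta^J/J$. Finally, (2) gives $\|T[F_i]\|_F\le M^6\|T[U_i]\|_F$. Hence $\lambda\ge\theta^{2J}/(J^2nM^{12})$. $\square$

## D Proof of Corollary 2

**Step 1: accuracy of the semidefinite program.** We use a standard uniform convergence argument, as in [SS05]. Condition on the shapes. For feasible $C$, the entries of $\Delta=C-C^{gt}$ lie in $[-2,2]$.

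To each entry of each block with $i<j$, attach a random function $\psi$. In the noise model, let $\psi(x)=|e-x|-|e|$, where $e$ is the input error. In the outlier model, let $\psi(x)=\xi_{ij}|x|$, where $\xi_{ij}=-1$ for outliers and $\xi_{ij}=1$ otherwise.

In both models $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and different pairs are independent. Moreover $\mathbb E\psi(x)\ge\gamma x^2/2$ for $|x|\le2$. For outliers this is immediate. For noise and $x>0$, it follows from
$$\mathbb E\psi(x)=\int_0^x\big(1-2\Pr(e>t)\big)\,dt\ge\int_0^x2\gamma\min(t,1)\,dt,$$
and negative $x$ is symmetric.

Let $\Psi(\Delta)$ be the sum of these functions over all entries, and let $\Xi=\sup_C|\Psi(\Delta)-\mathbb E\Psi(\Delta)|$. Optimality of $\hat C$ gives $\Psi(\hat C-C^{gt})\le0$. Hence $\gamma n^2\eta^2/4\le\Xi$.

Fix a position $(a,b)$ within the blocks. By symmetrization and the contraction inequality [LT91, Theorem 4.12], its contribution to $\mathbb E\,\Xi$ is at most
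$$4\,\mathbb E\sup_C\Big|\sum_{i<j}E_{ij}\Delta_{ij}(a,b)\Big|,$$
where $E$ is a strictly upper triangular matrix of independent random signs. Both $C$ and $C^{gt}$ are Gram matrices of unit vectors, so the supremum is at most $2n\|E\|$. Since $\mathbb E\|E\|\le K\sqrt n$, we get $\mathbb E\,\Xi\le Kk^2n^{3/2}$.

Changing one pair changes $\Xi$ by at most $4k^2$. By the bounded differences inequality, with probability at least $1-e^{-n/4}$,
$$\eta^2\le\frac{Kk^2}{\gamma\sqrt n}. \tag{12}$$

**Step 2: bounds independent of $n$.** Divide the shapes into groups of $n_0=\lceil Km^4\rceil$, ignoring the remainder. By Lemma 1 with $\beta=1$, the quantity (3) for one group is at least $(\sigma/m)^{K'}$ with probability at least $3/4$, for an absolute constant $K'$. For $\delta=\sigma\varepsilon^2/(576m^3)$, the lemma also gives $\Pr(\delta_i<\delta)\le\varepsilon/8$.

We need only the weaker probabilities $1/2$ and $\varepsilon/4$. By independence and Chernoff's bound, with high probability at least a quarter of the groups satisfy the first estimate, and at most $\varepsilon n/2$ shapes have $\delta_i<\delta$. In particular,
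$$\lambda\ge\lambda_0:=(\sigma/m)^{K'}/8.$$
By (12), the bound (8) is at most $\varepsilon n/2$ once $n\ge(m/(\sigma\gamma\varepsilon))^K$. This proves the first claim.

**Step 3: refitting.** In the outlier model, apply the first claim with $\varepsilon=\gamma\lambda_0/(8\sqrt k)$. After one relabeling of the latent points, $\hat P_j^T\Phi_j=U_j$ for all but $\varepsilon n$ indices $j$.

Program (6) separates over the columns of $Z$. Move one column away from the corresponding column of $U_i$ by a vector $h$. The objective increases by at least
$$\sum_{j\ne i}\xi_{ij}\|U_j^Th\|_1-2\varepsilon n\sqrt k\,\|h\|, \tag{13}$$
where the last term accounts for the wrongly labeled shapes. This expression is positively homogeneous, so take $\|h\|=1$.

We have $\|U_j^Th\|_1\ge\|U_j^Th\|^6=\|h^{\otimes3}[U_j]\|_F^2$. By (3), the sum in (13) has expectation at least $\gamma(n\lambda_0-1)$.

Apply symmetrization, contraction and bounded differences separately to each of the $k$ column positions of the $U_j$. With probability at least $1-n^{-2}$, the sum deviates from its expectation by at most $Kk\sqrt{n\log n}$, simultaneously for all $i$ and all unit $h$. Thus (13) is at least
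$$\tfrac34\gamma\lambda_0n-\gamma-Kk\sqrt{n\log n},$$
which is positive for $n\ge(m/(\sigma\gamma))^K$ with $K$ large.

So $U_i$ is the unique solution of (6) for every $i$. Its rows are almost surely distinct, and the final assignments are all correct. $\square$
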